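\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbf E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}
\begin{document}

\title{When is extreme learning machine with Gaussian kernel optimal?
The exact critical width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extreme learning machine (ELM) with Gaussian kernel draws $n$ centers at
random, fixes a width $\sigma$, and fits only the output weights. For
$r$th-smooth functions of $d$ variables, Lin, Liu, Fang and Xu obtained an
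approximation rate close to $n^{-r/(2d)}$ and, from $m$ samples, a learning
rate close to $m^{-r/(r+d)}$. They concluded that random centers degrade
generalization. We prove that the same machine attains the optimal uniform
approximation rate $n^{-r/d}$ and the optimal learning rate $m^{-2r/(2r+d)}$
for every $r>0$, with no logarithmic factor and no regularization. This
holds with high probability for every width above a constant multiple of
$n^{-1/d}\sqrt{\log n}$. For the ordinary Gaussian and $d\geq2$ we find the
critical width exactly, including its constant. At $\beta$ times the critical
width, the rates are optimal if $\beta>1$, and both exponents are multiplied by
exactly $\beta^2$ if $\beta<1$. The lower bound holds for all output weights.
For $2^{-1/d}<\beta<1$, centers on a lattice are still optimal, so the loss
in this range is caused by randomness alone.
\end{abstract}

\section{Introduction}

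Training a feed-forward neural network (FNN) becomes a linear least squares
problem once its hidden parameters are sampled and frozen. This idea underlies
the random vector functional-link net \cite{IP} and the extreme learning machine
(ELM) \cite{HZS}. The basic theoretical question is how much accuracy is lost by
not training the hidden layer.

Lin, Liu, Fang and Xu \cite{LLFX} studied this question for a family of
Gaussian-type kernels of order $s$ and width $\sigma$, with $n$ random centers.
Their Theorem 1 bounds the uniform approximation error on $[0,1]^d$ by
\begin{equation}\label{old}
 C\bigl(\omega_s(f,\sigma)+\|f\|\sigma^d\bigr)
 \quad\text{with confidence }1-2\exp\{-cn\sigma^{2d}\}.
\end{equation}
The confidence is positive only if $\sigma\geq cn^{-1/(2d)}$. For $r$th-smooth
targets with $r\leq d$, this leads to an approximation rate near $n^{-r/(2d)}$
and a learning rate near $m^{-r/(r+d)}$. They interpreted the conflict between
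error and confidence as an uncertainty problem, and the slow rate as a
degradation inherent in ELM. By adding an $l^2$ penalty and using
$m^{2d/(2r+d)}$ neurons, they reached $m^{-2r/(2r+d)+\eps}\log m$ for
$d/2\leq r\leq d$.

Later work shows that random hidden layers are often nearly optimal. The
theories of Nystr\"om subsampling \cite{RCR} and random features
\cite{Bach,HLLZ} give rates governed by the spectrum of an integral operator,
with logarithmic oversampling. The closest recent result we know is due to Fu
and Wang \cite{FW}. They prove the $L^2$ rate $(n/\log n)^{-r/d}$ on Sobolev
classes for random sigmoidal features, at an inner scale containing a
logarithmic factor and a sufficiently large constant.

For Gaussians, several related facts are known. The kernel machine that uses all
$m$ samples as centers learns at the rate $m^{-2r/(2r+d)+\eps}$ \cite{ES}, and
specially constructed networks approximate at the optimal order \cite{Mh}. When
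the width is proportional to the spacing of the centers, a saturation error
appears. It was analyzed by Maz'ya and Schmidt \cite{MS}, and for scattered
centers in \cite{LMS}. Ma, Wu and Yang \cite{MWY} determined, up to constant
factors, how many components are needed to approximate a univariate Gaussian
mixture. These results do not decide whether random Gaussian centers reach the
exact optimal order in the uniform norm, or at which width they cease to do so.

This paper answers both questions. First, we replace $\omega_s(f,\sigma)$ in
(\ref{old}) by $\omega_k(f,n^{-1/d})$, where $k$ is arbitrary. In the range of
widths covered by (\ref{old}), the confidence becomes $1-Ce^{-cn}$. Second, we
show that the optimal rate persists down to widths of order
$n^{-1/d}\sqrt{\log n}$. For $s=1$ and $d\geq2$ the transition occurs exactly at
\begin{equation}\label{crit}
 \sigma_n^*=\frac1\pi\left(\frac{v_d}{pn}\right)^{1/d}\sqrt{\frac{2r}{d}\log n},
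\end{equation}
where $v_d$ is the volume of the unit ball and $p$ is the minimum density of the
centers on the cube. We also determine the exponent of the error below this
width. Third, we transfer these results to learning. For this step we use the
oracle inequality of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ},
to whom the absence of a logarithm in the sample error is due.

Section II states the approximation results and Section III the learning rates.
Section IV compares random centers with lattice centers. All proofs are in
Section V, and Section VI records what remains open.

\section{The critical width of ELM approximation}

\subsection{Extreme learning machine with Gaussian kernel}

Let $I^d=[0,1]^d$ and $B=[-a,1+a]^d$ with $a>0$. We write $|A|$ for the Lebesgue
measure of a set $A$, $\|\cdot\|_A$ for the uniform norm on $A$, and
$\|\cdot\|=\|\cdot\|_{I^d}$. The kernels of \cite{LLFX} are
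$$
 K_{\sigma,s}=\sum_{l=1}^s\binom sl(-1)^{l-1}G_{l\sigma},\qquad
 G_\sigma(x)=\left(\frac2{\pi\sigma^2}\right)^{d/2}e^{-2|x|^2/\sigma^2}.
$$
Thus $K_{\sigma,1}=G_\sigma$. With $\hat f(\xi)=\int f(x)e^{-\ii\xi\cdot x}dx$,
we have $\hat G_\sigma(\xi)=e^{-\sigma^2|\xi|^2/8}$. The centers
$\theta_1,\dots,\theta_n$ are drawn i.i.d.\ from a distribution $\mu$ on $B$, and
$$
 \HH_{\sigma,s,n}=\Bigl\{\sum_{j=1}^na_jK_{\sigma,s}(\cdot-\theta_j):a_j\in\R\Bigr\},
 \qquad \dist(f,\HH_{\sigma,s,n})=\inf_{g\in\HH_{\sigma,s,n}}\|f-g\|.
$$

The modulus of smoothness $\omega_k(f,t)$ is the supremum of
$|\sum_{j=0}^k\binom kj(-1)^jf(x+jh)|$ over $|h|\leq t$ and $x,x+kh\in I^d$. Fix
$M,c_0>0$, and write $r=r_0+v$ with an integer $r_0\geq0$ and $0<v\leq1$. The
class $\mathcal F^r$ consists of the functions with $\|f\|\leq M$ whose partial
derivatives of order $r_0$ are $v$-H\"older with constant $c_0$. Such functions
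satisfy $\omega_k(f,t)\leq Ct^r$ for $k\geq r$.

For a density level $p>0$, put
\begin{equation}\label{Lambda}
 \Omega=2\pi\left(\frac{pn}{v_d}\right)^{1/d},\qquad
 \Lambda=\frac{\sigma^2\Omega^2}8 .
\end{equation}
The frequency ball of radius $\Omega$ has Nyquist density $pn$ in the sense of
Landau \cite{Landau}, and $\hat G_\sigma=e^{-\Lambda}$ on its boundary.

\subsection{Upper and lower bounds for ELM approximation}

\begin{theorem}\label{UPPER}
Let $d,s,k\in\mathbf N$ and $0<\eps<1$. The positive constants $c,C,C_0$ below
do not depend on $n$, $\sigma$ or $f$.

(i) Suppose that $\mu$ is not singular with respect to Lebesgue measure. With
confidence at least $1-Ce^{-cn}$, for all $\sigma\geq C_0n^{-1/(2d)}$ and all
$f\in C(I^d)$,
$$
 \dist(f,\HH_{\sigma,s,n})\leq C\omega_k(f,n^{-1/d})+Ce^{-cn^{1/d}}\|f\|.
$$

(ii) Suppose that $\mu(A)\geq p|A|$ for all Borel subsets $A$ of a neighborhood
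of $I^d$, and let $\sigma>0$. With confidence at least
$1-Cn\exp\{-c\min(\Lambda^d,n)\}$, for all $f\in C(I^d)$,
$$
 \dist(f,\HH_{\sigma,s,n})\leq C\omega_k(f,n^{-1/d})
 +C\bigl(n^{-k/d}+n^{b_s}e^{-(1-\eps)\Lambda}\bigr)\|f\|.
$$
Here $b_s\geq0$ depends only on $s$, and $b_1=0$.
\end{theorem}

In part (i), neither the error nor the confidence depends on $\sigma$, so there
is no trade-off between them. The order $k$ is not tied to $s$, and the centers
may be confined to any set of positive measure. Some assumption on $\mu$ is
needed, although none is stated in \cite{LLFX}: a point mass generates a
one-dimensional space.

Part (i) contradicts the lower bound in \cite[Proposition 1]{LLFX} when the
parameter $\eps$ there is below $1/3$. That bound rests on the inequality
$\|g'\|\leq Cn^{1/2}\|g\|$ for $g\in\HH_{\sigma,1,n}$ \cite[Lemma 10]{LLFX},
which cannot hold. Every $n$-dimensional subspace of $C^1[0,1]$ contains a
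nonzero $g$ vanishing at $1/n,\dots,(n-1)/n$, and this $g$ satisfies
$\|g'\|\geq n\|g\|$.

The next theorem shows that the term $e^{-\Lambda}$ is present even for a
constant target. It places no restriction on the output weights, and it remains
true when large errors are truncated.

\begin{theorem}\label{LOWER}
Let $d\in\mathbf N$ and $\eps,A>0$. Suppose that $\mu$ has a bounded density
which is at most $p$ on some cube $J\subset I^d$. If
$n^{-1/d}\leq\sigma\leq An^{-1/d}\sqrt{\log n}$, then, with probability tending
to one as $n\to\infty$,
$$
 \inf_{g\in\HH_{\sigma,1,n}}\bigl\|\min\{|g-1|,1\}\bigr\|_{L^2(I^d)}
 \geq n^{-\eps}e^{-\Lambda}.
$$
\end{theorem}

At $\sigma=\beta\sigma_n^*$ we have $e^{-\Lambda}=n^{-\beta^2r/d}$. The two
theorems therefore locate the transition.

\begin{corollary}\label{CRIT}
Suppose that $\mu$ has a continuous density on $B$ whose minimum on $I^d$ is
$p>0$. Let $r>0$ and $E_n=\sup_{f\in\mathcal F^r}\dist(f,\HH_{\sigma,s,n})$.

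(a) Let $d\geq2$, $s=1$ and $\beta>1$. For every $\sigma\geq\beta\sigma_n^*$,
with confidence at least $1-C/n$,
$$
 C_1n^{-r/d}\leq E_n\leq C_2n^{-r/d},
$$
where the constants do not depend on $n$ or $\sigma$. The same holds for all
$d,s\in\mathbf N$ if $\beta$ is a sufficiently large constant.

(b) Let $d\geq2$, $s=1$, $0<\beta\leq1$ and $\sigma=\beta\sigma_n^*$. For every
$\eps>0$, with probability tending to one,
$$
 n^{-\beta^2r/d-\eps}\leq E_n\leq n^{-\beta^2r/d+\eps}.
$$
The lower bound also holds for $d=1$.
\end{corollary}

\section{The generalization capability of ELM with Gaussian kernel}

\subsection{The learning problem}

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be i.i.d.\ samples, independent of the centers,
from a distribution $\rho$ on $I^d\times[-M,M]$. Write $f_\rho(x)=\E(y\mid x)$,
and let $\|\cdot\|_\rho$ be the $L^2$ norm for the marginal $\rho_X$. The ELM
estimator $f_{\mathbf z}$ minimizes $\sum_i(g(x_i)-y_i)^2$ over
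$\HH_{\sigma,s,n}$, with the weights given by the Moore--Penrose inverse. As in
\cite{LLFX}, its output is truncated by $\pi_Mt=\max\{-M,\min\{M,t\}\}$. Given
the centers, the worst-case error is
$$
 \mathcal R_m=\sup_{\rho:\,f_\rho\in\mathcal F^r}
 \E_{\rho^m}\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2 .
$$
No condition is imposed on $\rho_X$. The minimax order for this problem is
$m^{-2r/(2r+d)}$; see \cite[Chap.~3]{GKKW} and \cite{DKPT}.

\subsection{Learning rates on both sides of the critical width}

\begin{theorem}\label{LEARN}
Let $r>0$ and $n=\lceil m^{d/(2r+d)}\rceil$.

(i) Under the assumptions on $\mu$ and $\sigma$ of either
Theorem \ref{UPPER}(i) or Corollary \ref{CRIT}(a), and with the confidence stated
there,
$$
 \mathcal R_m\leq Cm^{-\frac{2r}{2r+d}}.
$$

(ii) Let $d\geq2$, $s=1$, $0<\beta\leq1$ and $\sigma=\beta\sigma_n^*$, with
$\mu$ as in Corollary \ref{CRIT}. For every $\eps>0$, with probability tending to
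one,
$$
 m^{-\frac{2r\beta^2}{2r+d}-\eps}\leq\mathcal R_m
 \leq m^{-\frac{2r\beta^2}{2r+d}+\eps}.
$$
\end{theorem}

Part (i) improves the exponent $r/(r+d)$ of \cite[Theorem 2]{LLFX} to the optimal
one. Compared with the regularized estimator of \cite[Theorem 3]{LLFX}, it
removes the penalty, the factor $m^\eps\log m$ and the restriction
$d/2\leq r\leq d$, and it uses the square root of the number of neurons. The
width needs no tuning: any fixed $\sigma$ works once $m$ is large.

\section{The remaining degradation and its remedy}

Below $\sigma_n^*$, no regularization can restore the optimal rate with the same
neurons, because Theorem \ref{LOWER} applies to every element of the hypothesis
space. One remedy is to widen the kernel. Close to the threshold, another is to
place the centers regularly.

\begin{proposition}\label{LATTICE}
Let $d\geq2$, $0<p\leq1$, and $\sigma=\beta\sigma_n^*$ with a fixed
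$\beta>2^{-1/d}$. For large $n$ there are at most $n$ points of a lattice in $B$
such that the corresponding translates of $G_\sigma$ approximate every
$f\in\mathcal F^r$ uniformly within $Cn^{-r/d}$. For
$n=\lceil m^{d/(2r+d)}\rceil$, truncated least squares with these centers
satisfies $\mathcal R_m\leq Cm^{-2r/(2r+d)}$.
\end{proposition}

The minimum of a probability density on $I^d$ is at most one. Hence, for every
$\mu$ in Corollary \ref{CRIT} and $2^{-1/d}<\beta<1$, ELM is worse by a power of
$m$ than a network of the same size and width with deterministic centers. The
proposition is proved by the classical Poisson summation argument, as in
\cite{MS}. The separation comes from Theorem \ref{LOWER}.

\section{Proofs}

Constants $c,C$ may change from line to line, and we may assume that $n$ is
large. Let $\mathcal P_L$ be the polynomials of total degree at most $L$, and let
$\T^d=\R^d/\Z^d$. For an algebraic or trigonometric polynomial $P$, let $|P|_1$
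be the sum of the moduli of its coefficients. For a cube $Q$, $\lambda Q$ is the
concentric cube with side multiplied by $\lambda$.

We use two elementary facts repeatedly. The first is \emph{thinning}: if
$\mu\geq\lambda\nu$ for a probability measure $\nu$, the centers can be generated
so that a binomial $(n,\lambda)$ number of them are, given that number, i.i.d.\
with law $\nu$. The second is Cauchy's estimate on complex lines. Fix $b\geq1$.
If $F$ is entire and $|F|\leq C^L$ on the polydisc of radius $\tau\geq2b$ about
the origin, then its Taylor polynomial $F_L\in\mathcal P_L$ satisfies
\begin{equation}\label{taylor}
 |F-F_L|\leq(C/\tau)^L\quad\text{on the polydisc of radius }b.
\end{equation}

We also record that
$$
 \hat K_{\sigma,s}(\xi)=e^{-\sigma^2|\xi|^2/8}\psi(\sigma|\xi|),\qquad
 \psi(t)=\sum_{l=1}^s\binom sl(-1)^{l-1}e^{-(l^2-1)t^2/8}.
$$
The function $\psi$ is analytic, with $\psi(0)=1$ and $\psi(\infty)=s$. So it has
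finitely many positive zeros $t_1,\dots,t_q$, listed with multiplicity, where
$q=0$ is allowed.

\subsection{Proof of Theorem \ref{UPPER}(i)}

We need three lemmas. The first two collect classical inequalities of Remez and
Jackson type.

\begin{lemma}\label{REMEZ}
(a) For each cube $Q$ there is a $C$ such that $|P|_1\leq(C/|Z|)^L\|P\|_Z$ for
all $L\geq1$, all real or complex $P\in\mathcal P_L$, and all $Z\subset Q$ of
positive measure.

(b) Let $T$ be a real trigonometric polynomial on $\T^d$ of degree at most $R$ in
each variable. If $0<\kappa\leq1/4$ and $|\{|T|>1\}|\leq\kappa^d$, then
$\|T\|_{\T^d}\leq e^{8\pi d\kappa R}$.
\end{lemma}

\begin{IEEEproof}
For real $P$, the inequality of Brudnyi and Ganzburg \cite{BG} gives
$\|P\|_Q\leq(4d|Q|/|Z|)^L\|P\|_Z$. Expansion in products of Chebyshev polynomials
gives $|P|_1\leq C^L\|P\|_Q$. For complex $P$, take real and imaginary parts.

For $d=1$, part (b) is \cite[Theorem 5.1.2]{BE}. For $d>1$, the points
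$x'\in\T^{d-1}$ with $|\{t:|T(x',t)|>1\}|>\kappa$ have measure at most
$\kappa^{d-1}$. For all other $x'$ we have $|T(x',t)|\leq e^{8\pi\kappa R}$ for
every $t$. Now fix $t$ and use induction.
\end{IEEEproof}

\begin{lemma}\label{JACKSON}
Let $f\in C(I^d)$. The constants below depend only on $d$ and $k$.

(a) For $L\geq k$ there is a $P\in\mathcal P_L$ with $\|P\|\leq2\|f\|$ and
$\|f-P\|\leq C\omega_k(f,1/L)$.

(b) For $W\geq1$ and $\Pi\in[3,4]$ there is a real trigonometric polynomial $f_0$
with frequencies $\xi\in(2\pi/\Pi)\Z^d$, $|\xi|\leq W$, such that
$\|f_0\|_{\R^d}\leq C\|f\|$ and
$\|f-f_0\|\leq C(\omega_k(f,1/W)+W^{-k}\|f\|)$.
\end{lemma}

\begin{IEEEproof}
By \cite{JS}, for $0<t\leq1$ there is an $f_t$ with
$\|f-f_t\|+t^k|f_t|_{W^k_\infty(I^d)}\leq C\omega_k(f,t)$. For (a), take $t=1/L$,
apply Jackson's theorem \cite[Chap.~5]{Timan} to $f_t$, and let $P$ be a best
approximation to $f$. For (b), take $t=1/W$. Extend $f_t$ by Stein's operator
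\cite[Chap.~VI]{Stein}, which is bounded on both $L^\infty$ and $W^k_\infty$.
Multiply by a fixed cutoff supported in $(-1,2)^d$, periodize, and apply the
trigonometric Jackson theorem.
\end{IEEEproof}

The third lemma uses the counting of active constraints that is familiar from
scenario optimization \cite{CC}.

\begin{lemma}\label{VERTEX}
Let $V$ be a $D$-dimensional space of real analytic functions on $\R^d$ with a
norm $\|\cdot\|_V$, and let $\nu$ be an absolutely continuous probability
measure. Suppose that $\nu\{|h|\leq1\}\leq\kappa$ whenever $\|h\|_V>A$. For
$N\geq D$ i.i.d.\ points $\theta_j$ with law $\nu$, with probability at least
$1-2^D\binom ND\kappa^{N-D}$,
$$
 \|h\|_V\leq A\max_j|h(\theta_j)|\quad\text{for all }h\in V.
$$
\end{lemma}

\begin{IEEEproof}
Nonzero elements of $V$ vanish only on null sets. So, almost surely, interpolation
from $V$ at any $D$ of the points is uniquely solvable. The set
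$\{h:\max_j|h(\theta_j)|\leq1\}$ is then a bounded polytope, and the norm attains
its maximum at a vertex. A vertex takes values $\pm1$ at some $D$ of the points.
Fix these indices and signs, and condition on these points. If the interpolant
$h$ has norm greater than $A$, the other points all lie in $\{|h|\leq1\}$ with
probability at most $\kappa^{N-D}$. Sum over the indices and signs.
\end{IEEEproof}

The following proof starts by combining a polynomial norming inequality with
analyticity, as Madych and Nelson do in \cite{MN}.

\begin{IEEEproof}[Proof of Theorem \ref{UPPER}(i)]
We have $\mu\geq\lambda\nu$ for some $\lambda>0$, with $\nu$ uniform on a subset
of $B$ of positive measure. By thinning, $N=\lfloor\lambda n/2\rfloor$ centers
have law $\nu$, except with probability $e^{-cn}$. Let $L$ be the largest
multiple of $8$ with $\dim\mathcal P_L\leq N/2$, so that $L\asymp n^{1/d}$.
Lemmas \ref{REMEZ}(a) and \ref{VERTEX}, with $\kappa=1/64$, give
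\begin{equation}\label{norming}
 |P|_1\leq C^L\max_j|P(\theta_j)|,\qquad P\in\mathcal P_L,
\end{equation}
except with probability $4^N64^{-N/2}=2^{-N}$. The rest of the proof is
deterministic. Put $\tau=\sigma\sqrt L$. By the choice of $C_0$, we can make
$\tau$ exceed any prescribed constant.

Let $\phi$ be a real measure on $I^d$ of total variation one that annihilates
$\HH_{\sigma,s,n}$. The entire function
$$
 F(z)=\int K_{1,s}\bigl((z-x)/\sigma\bigr)\,d\phi(x)
$$
vanishes at the centers and is bounded by $Ce^{2dL}$ on the polydisc of radius
$\tau$. Apply (\ref{taylor}) with $b=2+a$, and then (\ref{norming}) to $F_L$.
This gives $|F|\leq(C/\tau)^L$ on the polydisc of radius $2+a$.

Put $P_0(t)=\prod_{i=1}^q(t^2-t_i^2)$ and
$\mathcal D=\prod_{i=1}^q(-\sigma^2\Delta-t_i^2)$. Fourier inversion, Cauchy's
estimates and $\sigma\leq\tau$ yield, for $L\geq4q$,
$$
 (2\pi)^{-d}\int(P_0\psi)(|\xi|)\,e^{-|\xi|^2/8}|\hat\phi(\xi/\sigma)|^2d\xi
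 =\int\mathcal DF\,d\phi\leq C\tau^{2q}(C/\tau)^L\leq(C/\tau)^{L/2}.
$$
The function $P_0\psi$ is nonnegative on $[0,\infty)$ and at least $1/2$ for
large arguments. Restrict the integral to $\xi\in[\sqrt L,2\sqrt L]^d$ and put
$\Phi(\zeta)=\hat\phi(L\zeta/\tau)$. We obtain
$\int_{[1,2]^d}|\Phi|^2\leq(C/\tau)^{L/2}$, so $|\Phi|\leq(C/\tau)^{L/4}$ on at
least half of $[1,2]^d$. Also $|\Phi|\leq e^{dL}$ on the polydisc of radius
$\tau$. By (\ref{taylor}) and Lemma \ref{REMEZ}(a),
$|\Phi_L|_1\leq(C/\tau)^{L/4}$.

The coefficient of $\zeta^\alpha$ in $\Phi$ is
$(-\ii L/\tau)^{|\alpha|}\int x^\alpha d\phi/\alpha!$. Since
$\alpha!\leq L^{|\alpha|}$ for $|\alpha|\leq L$,
$$
 \Bigl|\int x^\alpha d\phi\Bigr|\leq\tau^{|\alpha|}(C/\tau)^{L/4}
 \leq(C/\tau)^{L/8},\qquad|\alpha|\leq L/8.
$$
Using $|P|_1\leq C^L\|P\|$ and taking $C_0$ large, we get
$|\int P\,d\phi|\leq e^{-L}\|P\|$ for all $P\in\mathcal P_{L/8}$. By the
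Hahn--Banach theorem, $\dist(P,\HH_{\sigma,s,n})\leq e^{-L}\|P\|$.
Lemma \ref{JACKSON}(a) completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{UPPER}(ii)}

To obtain the exact constant in $\Lambda$, we need cubature formulas that use
only slightly more random nodes than frequencies. The usual stability estimates
for random sampling \cite{GPR} require logarithmic oversampling. For our purpose
it is enough that the weights grow subexponentially in the degree. We begin with
a standard property of the Mahler measure \cite{Mahler}.

\begin{lemma}\label{MAHLER}
Let $S\subset\Z^d$ have $D$ elements, let $\theta_1,\dots,\theta_D$ be i.i.d.\
uniform on $\T^d$, and put
$\mathbf A=(e^{2\pi\ii\nu\cdot\theta_j})_{j\leq D,\,\nu\in S}$. Then
$\E\log|\det\mathbf A|\geq0$.
\end{lemma}

\begin{IEEEproof}
The determinant is a nonzero Laurent polynomial in $dD$ independent variables
that are uniform on the unit circle. Its nonzero coefficients are $\pm1$. By
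Jensen's formula, the mean of its log-modulus in one variable is at least the
log-modulus of its leading coefficient in that variable. Repeat this for each
variable.
\end{IEEEproof}

\begin{lemma}\label{SAMPLING}
Let $\eta,\delta>0$ and $R\geq1$. Let $S=-S\subset\Z^d\cap[-R,R]^d$ have $D\geq2$
elements, and let $V$ be the space of real trigonometric polynomials with
spectrum in $S$. Draw at least $(1+\eta)D$ i.i.d.\ uniform points
$\theta_j\in\T^d$. With probability at least $1-Ce^{-cD}$ there are real weights
$w_j$ such that
$$
 \int_{\T^d}T=\sum_jw_jT(\theta_j)\quad(T\in V),\qquad
 \sum_j|w_j|\leq Ce^{\delta R}.
$$
The constants depend only on $d$, $\eta$ and $\delta$.
\end{lemma}

\begin{IEEEproof}
Choose $0<\kappa\leq1/4$ with $8\pi d\kappa\leq\delta/2$, and put
$N=\lceil\eta D\rceil$. Choose $\lambda\in(0,\eta/4)$, independent of $D$, so
small that
\begin{equation}\label{smalllambda}
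 2^{D_0}\binom N{D_0}(1-\kappa^d)^{N-D_0}\leq e^{-cD}
 \quad\text{whenever }D_0\leq2\lambda D.
\end{equation}

Give $V$ the $L^2$ norm. Evaluation at the first $D$ points has the same singular
values as the matrix $\mathbf A$ of Lemma \ref{MAHLER}, and they are all at most
$D$. Let $D_0$ be the number of them below $D^{-1/\lambda}$. Then
$\log|\det\mathbf A|\leq(D-D_0/\lambda)\log D$, so $\E D_0\leq\lambda D$.
Changing one point is a rank-one perturbation, so by interlacing it changes $D_0$
by at most one. McDiarmid's inequality \cite{McD} gives $D_0\leq2\lambda D$,
except with probability $e^{-2\lambda^2D}$.

Condition on the first $D$ points, and let $V_0\subset V$ be spanned by the
singular vectors of these $D_0$ singular values. By Lemma \ref{REMEZ}(b), every
$T\in V$ with $\|T\|_{\T^d}>e^{\delta R/2}$ satisfies
$|\{|T|\leq1\}|\leq1-\kappa^d$. Apply Lemma \ref{VERTEX} to $V_0$ and the next
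$N$ points. By (\ref{smalllambda}), except with probability $e^{-cD}$,
$$
 \|T_0\|_{\T^d}\leq e^{\delta R/2}\max_j|T_0(\theta_j)|,\qquad T_0\in V_0.
$$

Now let $T\in V$ with $\max_j|T(\theta_j)|\leq1$. Write $T=T_0+T_1$ with
$T_0\in V_0$ and $T_1\perp V_0$. Then $\|T_1\|_{L^2}\leq D^{1/\lambda+1/2}$, and
so $\|T_1\|_{\T^d}\leq D^{1/\lambda+1}$. Since $D\leq(2R+1)^d$,
$$
 \|T\|_{\T^d}\leq D^{1/\lambda+1}+e^{\delta R/2}(1+D^{1/\lambda+1})
 \leq Ce^{\delta R}.
$$
The weights now exist by the Hahn--Banach theorem.
\end{IEEEproof}

\begin{lemma}\label{DECONV}
Let $0<\eta<1/10$, $\eta\Omega\geq1$ and $f\in C(I^d)$. There is a real
trigonometric polynomial $u$ such that
$$
 \|f-K_{\sigma,s}*u\|\leq C\bigl(\omega_k(f,n^{-1/d})+n^{-k/d}\|f\|\bigr),\qquad
 U:=\|u\|_{\R^d}\leq Cn^{b_s}e^{d\eta^2\Lambda}\|f\|.
$$
Moreover, let $x\in\R^d$, let $\chi$ be entire with
$|\chi(z)|\leq e^{2\eta|\Imag z|^2/\sigma^2}$, and put
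$h=K_{\sigma,s}(x-\cdot)\,u\chi$. Then
\begin{equation}\label{alias}
 |\hat h(\xi)|\leq2^sUe^{-(1-5\eta)\sigma^2|\xi|^2/8},\qquad
 |\xi|\geq(1-\eta)\Omega.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $f_0$ from Lemma \ref{JACKSON}(b) with $W=\eta\Omega$. We solve
$K_{\sigma,s}*u=f_0$. For $s=1$ the solution is
$u=\sum_{j\geq0}(-\sigma^2\Delta/8)^jf_0/j!$. Bernstein's inequality gives
$U\leq e^{d\sigma^2W^2/8}\|f_0\|_{\R^d}$, as required with $b_1=0$.

For $s>1$ we choose the period $\Pi$. Given $\nu\in\Z^d$, a zero $t_i$ and a
small $t>0$, the set of $\Pi\in[3,4]$ with $|2\pi\sigma|\nu|/\Pi-t_i|<t$ has
measure at most $Ct$, uniformly in $\sigma$ and $\nu$. At most $Cn$ vectors $\nu$
are relevant. Hence some $\Pi$ keeps all these differences above $c/n$. Since
$|\psi(t)|\geq c\prod_i\min\{1,|t-t_i|\}$, we get
$|\hat K_{\sigma,s}|\geq cn^{-q}e^{-\eta^2\Lambda}$ on the spectrum of $f_0$.
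Dividing the at most $Cn$ coefficients of $f_0$ by $\hat K_{\sigma,s}$ gives the
bound with $b_s=q+1$.

Finally, $|u(z)|\leq Ue^{W|\Imag z|}$ by the Phragm\'en--Lindel\"of theorem, and
$\int|K_{\sigma,s}(y+\ii y')|dy\leq2^se^{2|y'|^2/\sigma^2}$. Shifting the contour
by $-\ii t\xi/|\xi|$ gives
$$
 |\hat h(\xi)|\leq2^sU\inf_{t>0}e^{-t(|\xi|-W)+2(1+\eta)t^2/\sigma^2}
 =2^sU\exp\Bigl\{-\frac{\sigma^2(|\xi|-W)^2}{8(1+\eta)}\Bigr\}.
$$
For $|\xi|\geq(1-\eta)\Omega$ we have $|\xi|-W\geq(1-2\eta)|\xi|$, and
(\ref{alias}) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{UPPER}(ii)]
Put $\eta=\eps/(10+d)$. We first treat the range
$\Lambda_0\leq\Lambda\leq c_1n^{1/d}$. Set
$$
 \ell=A\sigma\sqrt\Lambda=\sqrt8A\Lambda/\Omega,\qquad
 R=\ell\Omega/(2\pi)=\sqrt2A\Lambda/\pi,
$$
so that $v_dR^d=pn\ell^d$. The constant $A$ is chosen first and is large. Then
$\Lambda_0$ is chosen large and $c_1$ small.

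\emph{Step 1: local cubature.} Tile $\R^d$ by cubes $J_i$ of side $\ell/2$, and
put $Q_i=2J_i$. In this proof, distances to cubes are taken in the maximum norm.
Let $\mathcal I$ index the $J_i$ within distance $\ell$ of $I^d$. There are at
most $Cn$ of them. For small $c_1$, the corresponding $Q_i$ lie in the
neighborhood from the hypothesis.

By thinning and Chernoff's bound, each such $Q_i$ contains at least
$(1-\eta/2)v_dR^d$ i.i.d.\ uniform centers, except with probability
$e^{-c\Lambda^d}$. The number $D$ of $\xi\in(2\pi/\ell)\Z^d$ with
$|\xi|\leq(1-\eta)\Omega$ is asymptotic to $(1-\eta)^dv_dR^d$. So, for large
$\Lambda_0$, there are at least $(1+\eta/4)D$ such centers. Apply
Lemma \ref{SAMPLING} on $Q_i$, with $\delta$ defined by $\delta R=\eta\Lambda$.
With probability at least $1-Cne^{-c\Lambda^d}$, every $i\in\mathcal I$ has a rule
$$
 \mathcal Q_i(h)=\sum_{\theta_j\in Q_i}w_{ij}h(\theta_j),\qquad
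 \sum_j|w_{ij}|\leq C\ell^de^{\eta\Lambda},
$$
which integrates $e^{\ii\xi\cdot\theta}$ exactly over $Q_i$ for all these $\xi$.
This event does not depend on $f$.

\emph{Step 2: the network.} Let $w=\sigma/\sqrt\eta$ and
$\chi_i=\mathbf 1_{J_i}*G_w$. Then $\sum_i\chi_i=1$, and each $\chi_i$ is
admissible in Lemma \ref{DECONV}. With $u$ from that lemma, put
$$
 h_{x,i}=K_{\sigma,s}(x-\cdot)\,u\chi_i,\qquad
 g(x)=\sum_{i\in\mathcal I}\mathcal Q_i(h_{x,i}).
$$
Then $g\in\HH_{\sigma,s,n}$ and $K_{\sigma,s}*u(x)=\sum_i\int h_{x,i}$.

Fix $x\in I^d$. Call $J_i$ far if its distance from $x$ exceeds $\ell$. The
integrals belonging to far cubes sum in absolute value to at most
$U\int_{|y|_\infty>\ell}|K_{\sigma,s}|*G_w$. The nodes of a far cube are at
distance at least $\frac34\dist(x,J_i)$ from $x$. By Gaussian decay, the
integrals and rules of all far cubes together contribute at most
\begin{equation}\label{tail}
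 CU\Lambda^{d/2}e^{\eta\Lambda-c'A^2\Lambda},
\end{equation}
where $c'>0$ does not depend on $A$.

The remaining cubes are bounded in number and belong to $\mathcal I$. For one of
them, let $h=h_{x,i}$ and consider the periodization
$$
 h^\circ(\theta)=\sum_{\nu\in\Z^d}h(\theta+\ell\nu)
 =\ell^{-d}\sum_{\xi\in(2\pi/\ell)\Z^d}\hat h(\xi)e^{\ii\xi\cdot\theta}.
$$
For $\theta\in Q_i$ we have
$\sum_{\nu\neq0}\chi_i(\theta+\ell\nu)\leq\int_{|y|_\infty\geq\ell/4}G_w$. Hence
$|\mathcal Q_i(h-h^\circ)|$ also obeys a bound of the form (\ref{tail}). Fix $A$
with $c'A^2\geq2$. By the exactness of $\mathcal Q_i$ and (\ref{alias}),
\begin{align*}
 \Bigl|\int h-\mathcal Q_i(h^\circ)\Bigr|
 &\leq Ce^{\eta\Lambda}\sum_{|\xi|>(1-\eta)\Omega}|\hat h(\xi)|\\
 &\leq CUe^{\eta\Lambda-(1-6\eta)(1-\eta)^2\Lambda}
 \sum_\xi e^{-\eta\sigma^2|\xi|^2/8}
 \leq CU\Lambda^{d/2}e^{-(1-9\eta)\Lambda}.
\end{align*}
Thus $\|K_{\sigma,s}*u-g\|\leq CUe^{-(1-10\eta)\Lambda}$. Since
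$10\eta+d\eta^2\leq\eps$, Lemma \ref{DECONV} gives the theorem in this range.

\emph{Step 3: other widths.} If $\Lambda<\Lambda_0$, take $g=0$ and enlarge $C$.
If $\sigma\geq C_0n^{-1/(2d)}$, use part (i). In the remaining case,
$c_1n^{1/d}<\Lambda\leq Cn^{1/d}$. Keep only the first $n'=\lfloor c_2n\rfloor$
centers. Then $\Lambda$ is replaced by $\Lambda'=(n'/n)^{2/d}\Lambda$, and for a
small constant $c_2$ we have $cn^{1/d}\leq\Lambda'\leq c_1(n')^{1/d}$. Steps 1
and 2 apply with failure probability at most $Cne^{-cn}$, and
$n^{b_s}e^{-(1-\eps)\Lambda'}\leq Cn^{-k/d}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{LOWER}}

We shall construct a test function that has a large integral and almost
annihilates the network. The difficulty is that distant neurons may carry
arbitrarily large weights. The first lemma controls the weights by values of the
network.

\begin{lemma}\label{WEIGHTS}
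Let $\mu$ have a bounded density, and let $\sigma\leq1$ and $0<\gamma\leq1$. Let
$E$ be a Borel set with $n\mu(E)\leq C_1n^\gamma$, and put
$L=\lceil n^{\gamma/d}\log^2n\rceil$. With probability $1-o(1)$, uniformly in
$E$, the following holds. For every
$g=\sum_{\theta_j\in E}a_jG_\sigma(\cdot-\theta_j)$, every $x\in I^d$, and every
set $Z$ filling at least half of the cube $x+[0,\sigma^2/4]^d$,
$$
 \sum_{\theta_j\in E}|a_j|G_\sigma(x-\theta_j)\leq C^L\|g\|_Z.
$$
\end{lemma}

\begin{IEEEproof}
With probability $1-o(1)$, at most $2C_1n^\gamma$ centers lie in $E$. Choose
$l\leq Cn^{\gamma/d}$ with $\dim\mathcal P_l>2C_1n^\gamma$. For each $j$, use
only the other centers to select $P_j\in\mathcal P_l$ with $|P_j|_1=1$ that
vanishes at all other centers in $E$. If there is no such polynomial, take
$P_j=1$. By Lemma \ref{REMEZ}(a), the set
$\{\theta\in B:|P_j(\theta)|<(Cn^2)^{-l}\}$ has measure at most $n^{-2}$. Since
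$\theta_j$ is independent of $P_j$, with probability $1-O(1/n)$ we have
$|P_j(\theta_j)|\geq(Cn^2)^{-l}$ for all $j$.

Put $t=\sigma^2/4$ and $A_j=a_jG_\sigma(x-\theta_j)$. Expanding the square in the
exponent gives
$$
 h(y):=e^{y\cdot x+t|y|^2/2}g(x+ty)=\sum_{\theta_j\in E}A_je^{y\cdot\theta_j}.
$$
We may assume $\sum|A_j|=1$. Choose $j$ with $|A_j|\geq1/n$. Since
$P_j(\partial)h(0)=A_jP_j(\theta_j)$, some Taylor coefficient of $h$ of order at
most $l$ has modulus at least $n^{-1}(Cn^2l)^{-l}\geq e^{-L}$. Let $Z'$ be the
part of $(Z-x)/t$ in $I^d$. Lemma \ref{REMEZ}(a) gives
$\|h_L\|_{Z'}\geq C^{-L}$. On the other hand, $\|h-h_L\|\leq C^L/L!$, which is
of smaller order. As $|h(y)|\leq C|g(x+ty)|$ on $I^d$, the lemma follows.
\end{IEEEproof}

The second lemma gives a trigonometric polynomial of mean one that vanishes at
random points and has degree just above the Nyquist limit.

\begin{lemma}\label{ANNIHILATOR}
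Let $0<\eta<1$, let $R$ be large, and draw $N=\lfloor(1+\eta)v_dR^d\rfloor$
i.i.d.\ uniform points in $\T^d$. Almost surely there is a complex trigonometric
polynomial $T$ with spectrum in $\{|\nu|\leq(1+3\eta)R\}$ that vanishes at these
points and has constant term $1$. It can be chosen so that
$\E\log|T|_1\leq C\log R$, where $C$ depends only on $d$ and $\eta$.
\end{lemma}

\begin{IEEEproof}
Let $S_1=\{\nu\in\Z^d:|\nu|\leq\eta R/2\}$ have $N_1$ elements, so
$N_1\geq cR^d$. For large $R$, there is a set $S_0$ of $N$ integer vectors with
$\eta R/2<|\nu|\leq(1+2\eta)R$. Put
$\mathbf c_\nu=(e^{2\pi\ii\nu\cdot\theta_j})_{j\leq N}$ and
$\mathbf M_S=\sum_{\nu\in S}\mathbf c_\nu\mathbf c_\nu^*$. By
Lemma \ref{MAHLER}, $\E\log\det\mathbf M_{S_0}\geq0$. The arithmetic--geometric
mean inequality gives $\det\mathbf M_{S_0\cup S_1}\leq(N+N_1)^N$.

Add the elements of $S_1$ to $S_0$ one at a time. Adding $\nu_0$ to the current
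set $S$ multiplies the determinant by
$1+\mathbf c_{\nu_0}^*\mathbf M_S^{-1}\mathbf c_{\nu_0}$. At some step this
factor is at most
$$
 Y=\bigl((N+N_1)^N/\det\mathbf M_{S_0}\bigr)^{1/N_1}.
$$
At that step put $b_\nu=\mathbf c_\nu^*\mathbf M_S^{-1}\mathbf c_{\nu_0}$ for
$\nu\in S$. Then $\mathbf c_{\nu_0}=\sum_Sb_\nu\mathbf c_\nu$ and
$1+\sum_S|b_\nu|^2\leq Y$. The polynomial
$$
 T(\theta)=1-\sum_{\nu\in S}b_\nu e^{2\pi\ii(\nu-\nu_0)\cdot\theta}
$$
has the required zeros, spectrum and constant term. Finally,
$|T|_1^2\leq(N+N_1)Y$ and $\E\log Y\leq(N/N_1)\log(N+N_1)\leq C\log R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{LOWER}]
Since $\Lambda\leq C\log n$, we can fix $\eta\in(0,1)$ with
\begin{equation}\label{etachoice}
 (1+\eta)(1+3\eta)^2\Lambda\leq\Lambda+\tfrac\eps4\log n.
\end{equation}
Put $w^2=(1+1/\eta)\sigma^2$ and $\delta=n^{-\eps}e^{-\Lambda}$. Let
$\gamma_i=(2/3)^i$, and fix $i_0\geq1$ with $\gamma:=\gamma_{i_0}<\eps/6$. For
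$y\in\frac12J$ and $1\leq i\leq i_0$, let $Q_i$ be the cube with center $y$ and
side $\ell_i=n^{(\gamma_i-1)/d}$. These cubes lie in $J$ for large $n$. Put
$Q_0=B$ and
$$
 X_i=\ell_i^2/\sigma^2,\qquad L_i=\lceil n^{\gamma_{i-1}/d}\log^2n\rceil,\qquad
 Q=\tfrac14Q_{i_0},\qquad X=X_{i_0}.
$$
The assumption on $\sigma$ gives
$n^{2\gamma_i/d}/(A^2\log n)\leq X_i\leq n^{2\gamma_i/d}$. As
$2\gamma_i=\frac43\gamma_{i-1}$, we have $L_i=o(X_i)$. Moreover, $e^{-cX_i}$
decays faster than every power of $n$.

\emph{Step 1: good locations.} Call $y$ good if both of the following hold.
\begin{itemize}
\item The conclusion of Lemma \ref{WEIGHTS} holds with $E=Q_{i-1}$ and $L=L_i$,
for $1\leq i\leq i_0$.
\item There are a point $z\in(1-\gamma)Q$ and a trigonometric polynomial
$T(\theta)=\sum T_\xi e^{\ii\xi\cdot\theta}$ with $|\xi|\leq(1+3\eta)\Omega$,
such that $T$ vanishes at all centers in $Q$, $|T|_1\leq n^{\eps/4}$, and
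$|T*G_w(z)|\geq1$.
\end{itemize}
For fixed $y$, the first condition fails with probability $o(1)$.

For the second, let $\ell$ be the side of $Q$ and put
$R=\ell\Omega/(2\pi)\asymp n^{\gamma/d}$, so that $v_dR^d=pn|Q|$. The density is
at most $p$ on $Q$. By adding points, we can therefore embed the centers in $Q$
in a binomial $(n,p|Q|)$ number of i.i.d.\ uniform points of $Q$. With
probability $1-o(1)$, they are thus among $\lfloor(1+\eta)v_dR^d\rfloor$ such
points. Regard $Q$ as a torus and apply Lemma \ref{ANNIHILATOR}. Since
$\log|T|_1\geq0$, Markov's inequality gives $|T|_1\leq n^{\eps/4}$ except with
probability $C'\gamma+o(1)$, where $C'$ does not depend on $i_0$.

The periodic function $T*G_w$ has mean one, so $|T*G_w(z)|\geq1$ at some
$z\in Q$. Translate the uniform points, $T$ and $z$ by an independent uniform
vector of the torus. This preserves the law of the points and makes $z$ uniform.
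Hence the requirement $z\in(1-\gamma)Q$ costs probability at most $d\gamma$.

By Fubini's theorem and Markov's inequality, with probability at least
\begin{equation}\label{goodprob}
 1-2(C'+d)\gamma-o(1),
\end{equation}
the good points fill at least half of $\frac12J$. Work on this event. Suppose that
some $g=\sum a_jG_\sigma(\cdot-\theta_j)$ satisfies
$\int_{I^d}e_g^2\leq\delta^2$, where $e_g=\min\{|g-1|,1\}$. Averaging over $y$,
we find a good $y$ with
\begin{equation}\label{localerror}
 \int_{Q_i}e_g^2\leq C\delta^2|Q_i|,\qquad1\leq i\leq i_0.
\end{equation}
All estimates below are uniform in $g$ and $y$.

\emph{Step 2: removing distant neurons.} Put $g_0=g$, and let $g_i$ be the part
of $g$ with centers in $\frac12Q_i$. We claim that, for $1\leq i\leq i_0$,
\begin{equation}\label{localize}
 \sum_{\theta_j\in\frac12Q_i}|a_j|\leq e^{o(X_i)},\qquad
 \|g-g_i\|_{\frac14Q_i}\leq e^{-cX_i}.
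\end{equation}
We argue by induction. We have $|g-g_{i-1}|\leq1$ on $Q_i$: this is trivial for
$i=1$, and follows from $Q_i\subset\frac14Q_{i-1}$ for $i>1$. By
(\ref{localerror}), $|g_{i-1}|\leq3$ on $Q_i$ outside a set of measure
$C\delta^2|Q_i|=o(|Q_i|)$. Note also that $\sigma^2=o(\ell_i)$. Tiling by cubes
of side $\sigma^2/4$, we see that every point of $\frac12Q_i$ is within distance
$o(\ell_i)$ of a point $x\in Q_i$ such that $|g_{i-1}|\leq3$ on at least half of
$x+[0,\sigma^2/4]^d$.

For a center $\theta_j$ of $g_{i-1}$, choose such a point $x_j$ near the point of
$\frac12Q_i$ closest to $\theta_j$. Lemma \ref{WEIGHTS} gives
$$
 |a_j|G_\sigma(x_j-\theta_j)\leq3C^{L_i}=e^{o(X_i)}.
$$
If $\theta_j\in\frac12Q_i$, then $|x_j-\theta_j|=o(\ell_i)$, and so
$|a_j|\leq e^{o(X_i)}$. Otherwise, every $x\in\frac14Q_i$ satisfies
$$
 |x-\theta_j|\geq\dist(\theta_j,\tfrac12Q_i)+\ell_i/8\geq|x_j-\theta_j|+\ell_i/9,
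$$
and so $|a_j|G_\sigma(x-\theta_j)\leq e^{o(X_i)-2X_i/81}$. Summing over at most
$n$ centers, and using that $X_i$ decreases with $i$, proves (\ref{localize}).

\emph{Step 3: a uniform bound.} Put $\tilde g=g_{i_0}$. Let $x+[0,\sigma]^d$ be
any cube of side $\sigma$ in $Q$. By (\ref{localize}), the entire function
$\zeta\mapsto\tilde g(x+\sigma\zeta)-1$ is bounded by $e^{CX}$ on the polydisc of
radius $\sqrt X$. By (\ref{taylor}), it differs on $I^d$ by at most $e^{-X}$ from
a polynomial $P$ of degree $\lceil X\rceil$. Markov's inequality for derivatives
of polynomials shows that $|P|\geq\|P\|/2$ on a subset of $I^d$ of measure at
least $cX^{-2d}$. Since $|Q_{i_0}|=\sigma^dX^{d/2}$, (\ref{localerror}) and
(\ref{localize}) give
$$
 \min\{\|P\|/2-e^{-cX},1\}\leq C\delta X^{5d/4}\leq C\delta n^{3\gamma}.
$$
The right side tends to zero, and $e^{-cX}\leq\delta$. Therefore
\begin{equation}\label{uniform}
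 \|\tilde g-1\|_Q\leq C\delta n^{3\gamma}.
\end{equation}

\emph{Step 4: the test function.} Define $\varphi$ by
$G_\sigma*\varphi=T\,G_w(\cdot-z)$. We have the identity
$$
 -w^2|\zeta-\xi|^2+\sigma^2|\zeta|^2
 =-\frac{\sigma^2}\eta|\zeta-(1+\eta)\xi|^2+(1+\eta)\sigma^2|\xi|^2.
$$
Taking Fourier transforms term by term, we see that $\varphi$ exists, and that
the term $T_\xi e^{\ii\xi\cdot\theta}$ contributes a function of modulus
$|T_\xi|e^{(1+\eta)\sigma^2|\xi|^2/8}G_{\sigma/\sqrt\eta}(\cdot-z)$. By
(\ref{etachoice}),
\begin{equation}\label{test}
 |\varphi|\leq n^{\eps/2}e^\Lambda G_{\sigma/\sqrt\eta}(\cdot-z),\qquad
 \Bigl|\int\varphi\Bigr|=|T*G_w(z)|\geq1.
\end{equation}
Next,
$$
 \int\varphi\tilde g=\sum_{\theta_j\in\frac12Q_{i_0}}
 a_jT(\theta_j)G_w(\theta_j-z).
$$
The terms with $\theta_j\in Q$ vanish. Points outside $Q$ are at distance at
least $\gamma\ell/2$ from $z$. So (\ref{localize}) shows that this sum has
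modulus at most $e^{o(X)-cX}=o(1)$. For the same reason,
$\int_{\R^d\setminus Q}|\varphi||1-\tilde g|=o(1)$. From (\ref{uniform}) and
(\ref{test}) we now obtain
$$
 1\leq o(1)+\int_Q|\varphi||1-\tilde g|\leq o(1)+Cn^{3\gamma-\eps/2}=o(1),
$$
a contradiction. Hence the asserted bound holds with probability at least
(\ref{goodprob}). Since $\gamma$ can be taken arbitrarily small, its probability
tends to one.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{CRIT}}

\begin{IEEEproof}
By continuity, Theorem \ref{UPPER}(ii) applies with any density level below $p$,
and Theorem \ref{LOWER} applies with any level above $p$. Choosing these levels
close to $p$ changes $\Lambda$ by a factor arbitrarily close to one. Take
$k\geq r$.

If $\sigma\geq\beta\sigma_n^*$, then $\Lambda\geq\beta^2(r/d)\log n$. For
$d\geq2$, the failure probability in Theorem \ref{UPPER}(ii) is at most
$Cne^{-c\log^2n}\leq C/n$. With $s=1$ and $\eps$ small, this gives the upper
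bounds in (a) and (b). For general $d$ and $s$, a large $\beta$ makes the failure
probability at most $C/n$ and absorbs the factor $n^{b_s}$.

The lower bound in (a) holds for every space of dimension at most $n$, because
the Kolmogorov $n$-width of $\mathcal F^r$ is of order $n^{-r/d}$ \cite{Pinkus}.
The lower bound in (b) follows from Theorem \ref{LOWER}, since the constant $M/2$
belongs to $\mathcal F^r$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{LEARN}}

We use the following result \cite[Theorem 1]{MVZ}, written in our notation.

\begin{lemma}\label{ORACLE}
Let $\HH$ be the span of $n$ fixed functions, and let $|y|\leq M$. The least
squares estimator $f_{\mathbf z}\in\HH$ with coefficient vector of minimal norm
satisfies
$$
 \E_{\rho^m}\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2
 \leq\frac{8M^2n}{m+1}+\inf_{g\in\HH}\|g-f_\rho\|_\rho^2.
$$
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{LEARN}]
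Condition on the centers. Lemma \ref{ORACLE} gives
$\mathcal R_m\leq8M^2n/m+E_n^2$. Both upper bounds now follow from
Theorem \ref{UPPER}(i) and Corollary \ref{CRIT}.

For the lower bound, let $\rho_X$ be uniform and let $y=M/2$. Every
$g\in\HH_{\sigma,1,n}$ satisfies
$$
 |\pi_Mg-M/2|\geq\tfrac M2\min\{|2g/M-1|,1\}.
$$
Theorem \ref{LOWER}, with a density level slightly above $p$, bounds the $L^2$
norm of the right side from below for all $g$ simultaneously. In particular, it
does so for $g=f_{\mathbf z}$, whatever the sample. Substituting
$n\asymp m^{d/(2r+d)}$ finishes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{LATTICE}}

\begin{IEEEproof}
By the Minkowski--Hlawka theorem \cite[Chap.~VI]{Cassels}, there is a lattice
$\Gamma^*$ of covolume one whose nonzero vectors have length at least
$(2/v_d)^{1/d}$. Let $\Gamma$ be its dual. Since $2^{2/d}\beta^2>1$, we can
choose $\lambda\in(1/2,1)$ and $\eta\in(0,1/10)$ with
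$$
 \beta^2\bigl((1-5\eta)(2\lambda)^{2/d}-d\eta^2\bigr)>1.
$$
Put $t=(\lambda n)^{-1/d}$. As $p\leq1$, the nonzero vectors of
$(2\pi/t)\Gamma^*$ have length at least $(2\lambda)^{1/d}\Omega$. Let
$f\in\mathcal F^r$, and take $u$ from Lemma \ref{DECONV} with $s=1$ and
$k\geq r$. Poisson summation and (\ref{alias}), with $\chi=1$, give
$$
 \Bigl|t^d\sum_{\theta\in t\Gamma}u(\theta)G_\sigma(x-\theta)-G_\sigma*u(x)\Bigr|
 \leq Ce^{d\eta^2\Lambda-(1-5\eta)(2\lambda)^{2/d}\Lambda}\leq Cn^{-r/d}.
$$
Fix $a'\in(0,a)$ with $\lambda(1+2a')^d<1$, and keep only the lattice points in
$[-a',1+a']^d$. For large $n$ there are at most $n$ of them. The discarded terms
sum to at most $n^Ce^{-c/\sigma^2}$ on $I^d$. This proves the approximation
bound, and Lemma \ref{ORACLE} gives the learning rate.
\end{IEEEproof}

\section{Conclusions}

Whether random Gaussian centers cost accuracy is decided by the width of the
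kernel. Above a width of order $n^{-1/d}\sqrt{\log n}$, ELM attains the optimal
approximation and learning rates. For the ordinary Gaussian and $d\geq2$, the
threshold is (\ref{crit}), and the exponents below it are determined as well.
These statements concern exact arithmetic. For wide kernels the output weights
can be very large, and we make no claim about conditioning.

Two cases are only partly settled. For $d=s=1$ we locate the threshold up to a
constant factor. For $s\geq2$ we prove only that a large multiple of $\sigma_n^*$
suffices.

\begin{question}
What is the exact critical width in these two cases? When $d=1$, the cubes in our
cubature formulas contain only about $\log n$ centers, so large deviations of the
local density may change the constant. When $s\geq2$, the deconvolution in the
proof of Theorem \ref{LOWER} no longer preserves Gaussian decay.
\end{question}

\begin{thebibliography}{99}

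\bibitem{IP} B. Igelnik and Y.-H. Pao, ``Stochastic choice of basis functions in
adaptive function approximation and the functional-link net,'' \emph{IEEE Trans.
Neural Netw.}, vol. 6, pp. 1320--1329, 1995.

\bibitem{HZS} G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, ``Extreme learning machine:
Theory and applications,'' \emph{Neurocomputing}, vol. 70, pp. 489--501, 2006.

\bibitem{LLFX} S. Lin, X. Liu, J. Fang, and Z. Xu, ``Is extreme learning machine
feasible? A theoretical assessment (Part II),'' \emph{IEEE Trans. Neural Netw.
Learn. Syst.}, vol. 26, pp. 21--34, 2015. Statements are quoted from the arXiv
version of January 2014.

\bibitem{RCR} A. Rudi, R. Camoriano, and L. Rosasco, ``Less is more: Nystr\"om
computational regularization,'' arXiv:1507.04717, 2015.

\bibitem{Bach} F. Bach, ``On the equivalence between kernel quadrature rules and
random feature expansions,'' \emph{J. Mach. Learn. Res.}, vol. 18, no. 21,
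pp. 1--38, 2017.

\bibitem{HLLZ} X. He, H. Lao, X. Lu, and S. Zhang, ``Phase transition from random
features to fully trainable networks,'' arXiv:2610.31663, 2026.

\bibitem{FW} Z. Fu and Y. Wang, ``Optimal Sobolev approximation by deterministic
and random shallow sigmoidal networks,'' arXiv:2608.19797, 2026.

\bibitem{ES} M. Eberts and I. Steinwart, ``Optimal regression rates for SVMs
using Gaussian kernels,'' \emph{Electron. J. Stat.}, vol. 7, pp. 1--42, 2013.

\bibitem{Mh} H. N. Mhaskar, ``Neural networks for optimal approximation of smooth
and analytic functions,'' \emph{Neural Comput.}, vol. 8, pp. 164--177, 1996.

\bibitem{MS} V. Maz'ya and G. Schmidt, \emph{Approximate Approximations}. Amer.
Math. Soc., 2007.

\bibitem{LMS} F. Lanzara, V. Maz'ya, and G. Schmidt, ``Approximate approximations
from scattered data,'' arXiv:math/0508241, 2005.

\bibitem{MWY} Y. Ma, Y. Wu, and P. Yang, ``On the best approximation by finite
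Gaussian mixtures,'' arXiv:2404.08913, 2024.

\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius, and N. Zhivotovskiy,
``Distribution-free robust linear regression,'' arXiv:2102.12919, 2021.

\bibitem{Landau} H. J. Landau, ``Necessary density conditions for sampling and
interpolation of certain entire functions,'' \emph{Acta Math.}, vol. 117,
pp. 37--52, 1967.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk, \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{DKPT} R. DeVore, G. Kerkyacharian, D. Picard, and V. Temlyakov,
``Approximation methods for supervised learning,'' \emph{Found. Comput. Math.},
vol. 6, pp. 3--58, 2006.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for
polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol. 7, pp. 345--356,
1973.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial
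Inequalities}. Springer, 1995.

\bibitem{JS} H. Johnen and K. Scherer, ``On the equivalence of the $K$-functional
and moduli of continuity and some applications,'' in \emph{Constructive Theory of
Functions of Several Variables}. Springer, 1977, pp. 119--140.

\bibitem{Timan} A. F. Timan, \emph{Theory of Approximation of Functions of a Real
Variable}. Pergamon, 1963.

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton Univ. Press, 1970.

\bibitem{CC} G. C. Calafiore and M. C. Campi, ``The scenario approach to robust
control design,'' \emph{IEEE Trans. Automat. Control}, vol. 51, pp. 742--753,
2006.

\bibitem{MN} W. R. Madych and S. A. Nelson, ``Bounds on multivariate polynomials
and exponential error estimates for multiquadric interpolation,'' \emph{J.
Approx. Theory}, vol. 70, pp. 94--114, 1992.

\bibitem{GPR} K. Gr\"ochenig, B. M. P\"otscher, and H. Rauhut, ``Learning
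trigonometric polynomials from random samples and exponential inequalities for
eigenvalues of random matrices,'' arXiv:math/0701781, 2007.

\bibitem{Mahler} K. Mahler, ``On some inequalities for polynomials in several
variables,'' \emph{J. London Math. Soc.}, vol. 37, pp. 341--344, 1962.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp. 148--188.

\bibitem{Pinkus} A. Pinkus, \emph{$n$-Widths in Approximation Theory}. Springer,
1985.

\bibitem{Cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of
Numbers}. Springer, 1959.

\end{thebibliography}
\end{document}
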